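\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ll}{\mathscr L}
\newcommand{\Ha}{\mathscr H}
\newcommand{\Oo}{\mathcal O}
\newcommand{\C}{\complement}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{On the boundary of the evoluted set of a H\"older domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autonomous Lipschitz vector field, acting for a finite time on a Lipschitz domain, is known to sweep out a set whose boundary has zero Lebesgue measure. We show that, in dimension $n\ge3$, this extends to all $C^{0,\alpha}$ domains if and only if $\alpha\ge 1/2$. For $\alpha>1/2$, the largest possible Hausdorff dimension of the boundary is $n+1-2\alpha$. In $\R^3$ we also find the critical exponent for more regular fields: it is $1/(r+1)$ for fields of class $C^{k,\beta}$ with $r=k+\beta\geq1$, and the critical case is again included.
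\end{abstract}

\section{Introduction}

Attainable sets are a basic object of control theory, and the simplest of them is the region swept out by an initial set under a single flow. Let $v$ be a globally Lipschitz autonomous vector field on $\R^n$, with flow $\Phi_\sigma$. The \emph{evoluted set} of $S\subset\R^n$ at time $t\in(0,+\infty)$ is
\[
S^t:=\bigcup_{\sigma\in[0,t]}\Phi_\sigma(S).
\]
It consists of the states that the system $\dot z=u\,v(z)$, $u\in[0,1]$, can reach from $S$ at time $t$. In order to steer absolutely continuous measures, one needs to know whether $\partial(S^t)$ is negligible for the Lebesgue measure $\Ll^n$, see \cite{DMR}. Boarotto, Caravenna, Rossi and Vittone \cite{BCRV} proved that this is so for Lipschitz domains. They also showed that it can fail for an infinite union of balls with negligible boundary. This suggests the following question.

\smallskip
\emph{Suppose that $\partial S$ is locally a graph. How rough can the graph be before $\partial(S^t)$ acquires positive measure?}
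\smallskip

Continuous graphs are negligible, so one might expect continuity to be enough. In the plane it is (Remark~\ref{r-plane}). In higher dimension there is a critical H\"older exponent.

\begin{thm}\label{t-lip}
Let $n\ge3$.
\begin{enumerate}
\item[\rm(i)] If $v$ is a Lipschitz vector field and $S\subset\R^n$ is a $C^{0,\alpha}$ domain with $\alpha\ge1/2$, then $\Ll^n(\partial(S^t))=0$ for every $t>0$.
\item[\rm(ii)] There are a divergence-free Lipschitz vector field of class $C^1$ and a bounded connected set $S\subset\R^n$, which is a $C^{0,\alpha}$ domain for every $\alpha<1/2$, such that $\Ll^n(\partial(S^t))>0$ for every $t>0$.
\end{enumerate}
\end{thm}

Above the critical exponent, we determine how large the boundary can be.

\begin{thm}\label{t-dim}
Let $n\ge3$ and $1/2<\alpha\le1$. If $v$ is a Lipschitz vector field and $S\subset\R^n$ is a $C^{0,\alpha}$ domain, then
\[
\dim_H\partial(S^t)\le n+1-2\alpha\qquad\text{for every }t>0.
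\]
For a suitable choice of $v$ and $S$, equality holds for every $t>0$.
\end{thm}

It is natural to ask whether regularity of the field can compensate for roughness of the domain. In $\R^3$ we find the exact relation between the two. Given $r\ge1$, write $r=k+\beta$ with $k$ an integer and $0<\beta\le1$. We denote by $\Lip^r$ the class of Lipschitz vector fields that are locally of class $C^{k,\beta}$. Thus $\Lip^1$ is the class of all Lipschitz fields.

\begin{thm}\label{t-r}
Let $n=3$ and $r\ge1$.
\begin{enumerate}
\item[\rm(i)] If $v\in\Lip^r$ and $S\subset\R^3$ is a $C^{0,\alpha}$ domain with $\alpha\ge\frac1{r+1}$, then $\Ll^3(\partial(S^t))=0$ for every $t>0$.
\item[\rm(ii)] There are a divergence-free $v\in\Lip^r$ and a bounded connected set $S\subset\R^3$, which is a $C^{0,\alpha}$ domain for every $\alpha<\frac1{r+1}$, such that $\Ll^3(\partial(S^t))>0$ for every $t>0$.
\end{enumerate}
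\end{thm}

In particular, every H\"older exponent is enough for smooth Lipschitz fields in $\R^3$. Continuity of the boundary is not enough, even for an affine field (Example~\ref{ex-nik}).

To our knowledge, evoluted sets of H\"older domains have not been studied before. The closest earlier results give $\Ll^n(\partial(S^t))=0$ in the following cases:
\begin{itemize}
\item $v$ is $C^1$ and $S$ is a bounded open set with the uniform interior cone condition, by Duprez, Morancey and Rossi \cite{DMR};
\item $S$ is a bounded $C^{1,1}$ domain, by Boarotto and Rossi \cite{BR};
\item $v$ is Lipschitz, $\Ll^n(\partial S)=0$, and the points of $\partial S$ at which $S$ has density zero form an $\Ha^{n-1}$-null set, by \cite[Theorem 1]{BCRV}. This contains the two previous cases.
\end{itemize}

\begin{remark}
For no $\alpha<1$ does the last criterion cover all $C^{0,\alpha}$ domains. Take a symmetric self-similar Cantor set $K\subset[0,1]$ of dimension $\gamma\in(\alpha,1)$, and let $\varphi$ be its Cantor function, which is $\gamma$-H\"older. Set
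\[
S:=\{z\in\R^n:\ z_n>\varphi(z_1)+\dist(z_1,K)^\alpha\}.
\]
If $z\in\partial S$ and $z_1\in K$, then every $z'\in S\cap B(z,\rho)$ satisfies $\dist(z_1',K)\le C\rho^{\gamma/\alpha}=o(\rho)$ as $\rho\to0$. By self-similarity of $K$, the set $S$ has density zero at $z$. These points $z$ project onto $\R^{n-2}\times[0,1]$, so they form a set of positive $\Ha^{n-1}$ measure.
\end{remark}

From \cite{BCRV} we take the idea of transporting density points by the flow. The exponents come from a different source, namely the extent to which the flow fails to commute with translations along the axis of the graph. Theorem~\ref{t-r} also uses a many-scale version of C\'ordoba's $L^2$ argument \cite{Cordoba}. Our counterexamples are curved relatives of Nikodym's linearly accessible set \cite{Nikodym}. That bending the lines can strengthen Nikodym-type phenomena is known in other settings, see \cite{MS}.

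The paper is organized as follows. Section~\ref{s-prel} contains the definitions and reduces the problem to the orbits that graze $S$. The counterexamples are built in Section~\ref{s-ex}, and the theorems are proved in Section~\ref{s-main}.

\section{Definitions and preliminary results}\label{s-prel}

We write $S^\C:=\R^n\setminus S$, and $B(z,\rho)$ for open balls. The letter $C$ denotes constants that may change from line to line. Vector fields are always autonomous and globally Lipschitz, with Lipschitz constant $L$. By Gr\"onwall's inequality, $\Phi_\sigma$ is $e^{L|\sigma|}$-Lipschitz and
\begin{equation}\label{e-comm}
\big|\Phi_\sigma(z+\xi)-\Phi_\sigma(z)-\xi\big|\le\big(e^{L|\sigma|}-1\big)|\xi|\qquad\text{for all }z,\xi\in\R^n.
\end{equation}

\begin{defi}[H\"older domain]
Let $0<\alpha\le1$. An open set $S\subset\R^n$ is a \emph{$C^0$ domain} (resp.\ a \emph{$C^{0,\alpha}$ domain}) if each point of $\partial S$ has an open neighborhood $U$ such that, in suitable orthonormal coordinates $z=(\zeta,x)\in\R^{n-1}\times\R$,
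\[
S\cap U=\{x>f(\zeta)\}\cap U
\]
with $f$ continuous (resp.\ $\alpha$-H\"older). We call $U$ a \emph{chart} and $\mathbf e:=(0,1)$ its \emph{axis}. Lines parallel to $\mathbf e$ are called \emph{vertical}. A \emph{patch} is a compact subset of $\partial S\cap U$.
\end{defi}

A $C^0$ domain satisfies $\Ll^n(\partial S)=0$. Let $N$ be a patch. By uniform continuity of $f$ on compact sets,
\begin{equation}\label{e-short}
\sup\{|h|:\ \dist(q,N)\le\epsilon,\ \dist(q+h\mathbf e,N)\le\epsilon\}\to0\qquad\text{as }\epsilon\to0.
\end{equation}
Moreover, there is $h_0\in(0,1]$ such that $z+h\mathbf e\in S$ for all $z\in N$ and $0<h\le h_0$. For a $C^{0,\alpha}$ domain one can choose $h_0$ and $c_0>0$ so that
\begin{equation}\label{e-cusp}
B(z+h\mathbf e,\,c_0h^{1/\alpha})\subset S\qquad\text{for all }z\in N,\ 0<h\le h_0.
\end{equation}

For $N\subset\R^n$ we set $\Oo_\eta(N):=\bigcup_{|\sigma|\le\eta}\Phi_\sigma(N)$ and $\Oo(N):=\bigcup_{\eta>0}\Oo_\eta(N)$. We say that $N$ is \emph{$v$-negligible} if $\Ll^n(\Oo(N))=0$. This property is stable under countable unions, so it can be checked locally. It holds when $\Ha^{n-1}(N)=0$, because the flow is locally Lipschitz in $(\sigma,z)$. For $0<\eta\le T$ we have
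\begin{equation}\label{e-cover}
\Oo_T(N)\subset\bigcup_{i\in\Z,\ |i|\le T/\eta}\Phi_{i\eta}\big(\Oo_\eta(N)\big).
\end{equation}

\begin{defi}[Grazing points]
Let $S$ be open and $\delta>0$. The set of \emph{grazing points} is the closed set
\[
G_\delta:=\{z\in\partial S:\ \Phi_\sigma(z)\notin S\text{ for all }|\sigma|\le\delta\}.
\]
We denote by $G^*_\delta$ the set of $z\in G_\delta$ with the following property: for every $\epsilon>0$ there is $\rho>0$ such that
\begin{equation}\label{e-thin}
\dist(q,S^\C)\le\epsilon\,|q-\Phi_\sigma(z)|\qquad\text{whenever }|\sigma|\le\delta\text{ and }|q-\Phi_\sigma(z)|<\rho .
\end{equation}
\end{defi}

Both sets grow as $\delta$ decreases.

\begin{lemma}\label{l-red}
Let $S$ be a $C^0$ domain and $t>0$. Then
\begin{equation}\label{e-red}
\partial(S^t)\subset\partial S\cup\Phi_t(\partial S)\cup\bigcup_{j\ge1}\Oo(G_{1/j}).
\end{equation}
If $G^*_\delta$ is $v$-negligible for every $\delta>0$, then $\Ll^n(\partial(S^t))=0$.
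\end{lemma}

\begin{proof}
Let $p\in\partial(S^t)$. By compactness of $[0,t]$, we have $p=\Phi_s(z)$ with $z\in\overline S$ and $s\in[0,t]$. Since $S^t$ is open, $p\notin S^t$. Hence $\Phi_\sigma(z)\notin S$ whenever $s-\sigma\in[0,t]$, and in particular $z\in\partial S$. If $0<s<t$, then $z\in G_\delta$ with $\delta=\min\{s,t-s\}$. This proves \eqref{e-red}.

Suppose that, in this last case, $z\notin G_\delta^*$. Then there are $\epsilon>0$, times $|\sigma_i|\le\delta$ and points $q_i$ such that $0<\rho_i:=|q_i-\Phi_{\sigma_i}(z)|\to0$ and $B(q_i,\epsilon\rho_i)\subset S$. Applying $\Phi_{s-\sigma_i}$, we find in $S^t$ a ball of radius $e^{-Lt}\epsilon\rho_i$ whose center is within $e^{Lt}\rho_i$ of $p$. Thus $p$ belongs to $(S^t)^\C$ but is not a density point of it. Such points form a negligible set. Therefore \eqref{e-red} holds with $G^*_{1/j}$ in place of $G_{1/j}$, up to a negligible set, and the second statement follows.
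\end{proof}

\begin{remark}\label{r-plane}
If $n=2$, then $\Ll^2(\partial(S^t))=0$ for every $C^0$ domain. Indeed, the zeros of $v$ on $\partial S$ do not move. Near $z_0\in\partial S$ with $v(z_0)\ne0$, let $\pi$ be the projection along the orbits onto a transversal segment. Choose a small open neighborhood $V$ of $z_0$ such that $S\cap V$ is connected. Then $J:=\pi(S\cap V)$ is an interval and $\pi(G_\delta\cap V)\subset\overline J\setminus J$. So $G_\delta\cap V$ lies on at most two orbits, and Lemma~\ref{l-red} applies.
\end{remark}

\section{Counterexamples}\label{s-ex}

This section contains three examples. Example~\ref{ex-fat} shows that the exponents in Theorems~\ref{t-lip} and~\ref{t-r} cannot be lowered, Example~\ref{ex-dim} gives equality in Theorem~\ref{t-dim}, and Example~\ref{ex-nik} concerns $C^0$ domains.

All three use shear flows. In the coordinates $(\tau,y,x)$ of $\R^3$, let
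\begin{equation}\label{e-shear}
v=(1,w(\tau,x),0),\qquad g(\tau,x):=\int_0^\tau w(\sigma,x)\,d\sigma,
\end{equation}
where $w$ is Lipschitz on $\R^2$ and bounded on $\R\times[0,1]$. This field is divergence-free, and its orbits are the curves $\tau\mapsto(\tau,c+g(\tau,x),x)$, labelled by $(c,x)\in\R^2$. For $n>3$ we add $n-3$ coordinates that the flow leaves fixed.

The next lemma produces a domain from a family of orbits, provided that each of them, seen along the $x$-axis, is separated from the others at some time.

\begin{lemma}\label{l-build}
Let $E\subset[0,1]^2$ be compact and nonempty. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, increasing and unbounded, with $\omega(0)=0$. Assume that there is a bounded family of times $(\tau_p)_{p\in E}$ such that, for all $p=(c,x)$ and $(c',x')$ in $E$,
\begin{equation}\label{e-sep}
|x-x'|\le\omega(\Delta),\qquad\text{where }\ \Delta:=\big|c+g(\tau_p,x)-c'-g(\tau_p,x')\big|.
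\end{equation}
Then for every $n\ge3$ there is a bounded connected $C^0$ domain $S\subset\R^n$ such that, for every $t>0$,
\[
\Ll^n(\partial(S^t))\ge t\,\Ll^2(E),\qquad\dim_H\partial(S^t)\ge\dim_HE+n-2 .
\]
Moreover, $S$ is a $C^{0,\alpha}$ domain for every $\alpha$ such that $\omega(d)=O(d^\alpha)$ as $d\to0$.
\end{lemma}

\begin{proof}
Let first $n=3$. Set $\Lambda:=1+\sup_{\R\times[0,1]}|w|$ and $\zeta_p:=(\tau_p,c+g(\tau_p,x))$ for $p=(c,x)\in E$. For $\zeta=(\tau,y)$ define
\[
f(\zeta):=\min\Big\{2,\ \inf_{p=(c,x)\in E}\big[x+\omega(\Lambda|\zeta-\zeta_p|)\big]\Big\}.
\]
Since $\omega$ is subadditive, $f$ has modulus of continuity $\omega(\Lambda\,\cdot)$. Also, $f=2$ outside some disk $\{|\zeta|<R-1\}$. Hence
\[
S:=\{(\zeta,x):\ |\zeta|<R,\ f(\zeta)<x<3\}
\]
is bounded and connected, and has the stated regularity.

Let $(c',x')\in E$ and $\zeta=(\tau,c'+g(\tau,x'))$. For every $p\in E$, the quantity $\Delta$ in \eqref{e-sep} is at most $\Lambda|\zeta-\zeta_p|$. Hence $f(\zeta)\ge x'$. So the orbits labelled by $E$ never meet $S$, and therefore never meet $S^t$. It also follows that $f(\zeta_p)=x$ for $p=(c,x)\in E$, i.e.\ the orbit labelled by $p$ touches $\partial S$ at $\tau=\tau_p$. Its arc $\tau\in[\tau_p,\tau_p+t]$ thus lies in $\partial(S^t)$.

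The map $(\tau,c,x)\mapsto(\tau,c+g(\tau,x),x)$ preserves volume and is locally bi-Lipschitz. Fubini's theorem gives the first inequality. For the second, split $E$ into finitely many parts, on each of which $\tau_p$ varies by at most $t/2$. One part $E'$ has the same dimension as $E$, and $\partial(S^t)$ contains a bi-Lipschitz copy of $[0,t/2]\times E'$.

For $n>3$, include the new coordinates in $\zeta$ and replace $|\zeta-\zeta_p|$ by the distance from $\zeta$ to $\{\zeta_p\}\times[0,1]^{n-3}$. The same argument applies to the orbits labelled by $E\times[0,1]^{n-3}$.
\end{proof}

For the next two examples, fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$, $\psi=1$ on $[1/4,3/4]$ and $|\psi'|\le8$.

\begin{example}[Positive measure below the critical exponent]\label{ex-fat}
Fix $r\ge1$. Set $\epsilon_j:=2^{-j-2}$ and $h_j:=2^{-j^3}$ for $j\ge0$. Starting from $\eta_0:=1$, define for $j\ge1$
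\[
M_j:=\frac{h_{j-1}}{h_j},\qquad\eta_j:=\frac{\epsilon_{j-1}\eta_{j-1}}{64M_j},\qquad P_j:=\frac1{\lceil2^j\eta_j^{-r-1}\rceil}.
\]
Since $\eta_j/h_j=\prod_{l<j}(\epsilon_l/64)$ and $P_{j+1}/P_j\le\eta_{j+1}/\eta_j\le\epsilon_j/64$, we have
\begin{equation}\label{e-par}
\eta_j\le\epsilon_jh_j,\qquad\sum_{l>j}P_l\le\frac{\epsilon_jP_j}4,\qquad\epsilon_jP_j=2^{-(r+1)j^3+O(j^2)}.
\end{equation}
Let $E:=A\times X$, where
\begin{align*}
A&:=\{c\in[0,1]:\dist(c,P_j\Z)\ge\epsilon_jP_j\text{ for all }j\ge1\},\\
X&:=\{x\in[0,1]:\dist(x,h_j\Z)\ge\epsilon_jh_j\text{ for all }j\ge1\}.
\end{align*}
Both factors are compact and have measure at least $1-\sum_{j\ge1}2\epsilon_j=1/2$.

\emph{The vector field.} Choose $\chi_j\in C_c^\infty(0,1)$ with $0\le\chi_j\le1$, $\chi_j=1$ on $[\epsilon_j,1-\epsilon_j]$ and $|\chi_j^{(d)}|\le C_d\,\epsilon_j^{-d}$ for all $d$. Set
\[
g_j(\tau,x):=P_j\sum_{\substack{i,\ell\in\Z\\ i\equiv\ell\bmod M_j}}\chi_j\Big(\frac x{h_j}-i\Big)\,\psi\Big(\frac\tau{\eta_j}-\ell\Big),\qquad g:=\sum_{j\ge1}g_j,\qquad w:=\partial_\tau g .
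\]
In words, the $M_j$ columns of width $h_j$ inside a column of width $h_{j-1}$ take turns in moving up and down by $P_j$. The terms in $g_j$ have disjoint supports. By \eqref{e-par}, the derivatives of order $d$ of $\partial_\tau g_j$ are bounded by
\[
C_dP_j\eta_j^{-d-1}\le C_d\,2^{-j}\eta_j^{r-d}.
\]
Interpolating between $d=k$ and $d=k+1$ gives $\|\partial_\tau g_j\|_{C^{k,\beta}(\R^2)}\le C2^{-j}$. So the field \eqref{e-shear} is bounded and belongs to $\Lip^r$. If $r$ is an integer, it is also of class $C^r$.

\emph{The times $\tau_p$.} Fix $p=(c,x)\in E$ and write $i_j(x):=\lfloor x/h_j\rfloor$. We construct nested closed intervals $I_j$ of length $\epsilon_j\eta_j/32$, starting from $I_0:=[0,\epsilon_0/32]$. The interval $I_{j-1}$ has length $2M_j\eta_j$, so it contains an interval $[\ell\eta_j,(\ell+1)\eta_j]$ with $\ell\equiv i_j(x)\bmod M_j$. On this interval $g_j(\cdot,x)$ takes all values in $[0,P_j]$, so at some time $c+g_j(\cdot,x)\in P_j\Z$. Let $I_j\subset[\ell\eta_j,(\ell+1)\eta_j]$ contain such a time. As $|\psi'|\le8$,
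\begin{equation}\label{e-gap}
\dist\big(c+g_j(\tau,x),P_j\Z\big)\le\epsilon_jP_j/4\qquad\text{for }\tau\in I_j.
\end{equation}
Let $\tau_p$ be the point of $\bigcap_jI_j$.

\emph{Separation.} Let $(c',x')\in E$ with $x'\ne x$, and let $j\geq1$ be the first index with $i_j(x)\ne i_j(x')$. Then $|x-x'|\le h_{j-1}$, and $g_l(\cdot,x)=g_l(\cdot,x')$ for $l<j$. Moreover $0<|i_j(x)-i_j(x')|<M_j$, so that $g_j(\tau_p,x')=0$. By \eqref{e-gap}, \eqref{e-par} and the definition of $A$,
\[
\Delta\ge|c+g_j(\tau_p,x)-c'|-\sum_{l>j}P_l\ge\frac{\epsilon_jP_j}2 .
\]
Since $h_{j-1}=2^{-j^3+O(j^2)}$, we get $|x-x'|\le C_\alpha\Delta^\alpha$ for every $\alpha\in(0,\frac1{r+1})$. So \eqref{e-sep} holds with $\omega(d):=d+\inf_\alpha C_\alpha d^\alpha$. In every dimension $n\ge3$, Lemma~\ref{l-build} gives a set $S$ that is a $C^{0,\alpha}$ domain for all $\alpha<\frac1{r+1}$ and satisfies $\Ll^n(\partial(S^t))\ge t/4$.
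\end{example}

\begin{example}[Largest dimension above the critical exponent]\label{ex-dim}
Fix $\alpha\in(1/2,1)$ and let $\theta:=1/\alpha-1\in(0,1)$. This time set
\[
h_j:=2^{-j^2},\qquad\eta_j:=2^{4j-\lfloor\theta j^2\rfloor},\qquad\lambda_j:=h_j\eta_j=2^{-j^2/\alpha+O(j)},
\]
\[
M_j:=\frac{\eta_{j-1}}{4\eta_j}=2^{2\theta j+O(1)},\qquad Q_j:=\frac{h_{j-1}}{4M_jh_j}=2^{2(1-\theta)j+O(1)},\qquad P_j:=2Q_j\lambda_j .
\]
We only use indices $j>j_0$, where $j_0\geq1$ is so large that $M_j,Q_j\ge2$. All these numbers are powers of two, and
\begin{equation}\label{e-par2}
h_{j-1}\le\lambda_j^\alpha,\qquad M_j^2P_j=\lambda_{j-1}/8 .
\end{equation}
Let $E:=A\times X$, where, with integer digits $d_j$ and $i_j$,
\[
A:=\Big\{\sum_jd_jP_j:\ 0\le d_j<M_j^2\Big\},\qquad X:=\Big\{\sum_ji_jh_j:\ 0\le i_j<Q_jM_j\Big\}.
\]
If the digits of $x,x'\in X$ first differ at the index $j$, then
\begin{equation}\label{e-dig}
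\tfrac12\,|i_j(x)-i_j(x')|\,h_j\le|x-x'|\le h_{j-1}.
\end{equation}
Fixing the digits up to $j$ splits $A$ into $2^{2\theta j^2+O(j)}$ pieces at mutual distance at least $\lambda_j$. It splits $X$ into $2^{j^2+O(j)}$ pieces at mutual distance at least $h_j/2$. The mass distribution principle, applied with equal weights on the digits, gives $\dim_HA\ge2\theta\alpha=2-2\alpha$ and $\dim_HX=1$. Hence $\dim_HE\ge3-2\alpha$.

\emph{The vector field.} Now whole blocks of $Q_j$ columns move together, each column by a different amount. For $0\le\ell<M_j$ let
\[
s_{j,\ell}(i):=\min\{(i-\ell Q_j+1)^+,\,Q_j+1\},
\]
and extend this $M_j$-periodically in $\ell$. On $\R\times X$ define
\[
g_j(\tau,x):=\lambda_j\sum_{\ell\in\Z}s_{j,\ell}(i_j(x))\,\psi\Big(\frac\tau{\eta_j}-\ell\Big),\qquad g:=\sum_jg_j,\qquad w:=\partial_\tau g.
\]
We have $|\partial_\tau g_j|\le CQ_jh_j\le Ch_{j-1}$ and $|\partial^2_\tau g_j|\le CQ_jh_j/\eta_j$, and both bounds are summable. For $x,x'$ as in \eqref{e-dig},
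\[
|w(\tau,x)-w(\tau,x')|\le C|i_j(x)-i_j(x')|\,h_j+C\sum_{l>j}h_{l-1}\le C|x-x'|.
\]
So $w$ is bounded and Lipschitz on $\R\times X$. We extend it to $\R^2$ with the same properties.

\emph{Separation.} Fix $p=(c,x)\in E$. An interval of length $\eta_{j-1}/2=2M_j\eta_j$ contains an interval $[(\ell+\frac14)\eta_j,(\ell+\frac34)\eta_j]$ with $\ell\equiv\lfloor i_j(x)/Q_j\rfloor\bmod M_j$. By nesting, we find $\tau_p\in[0,\eta_{j_0}/2]$ that lies in such an interval for every $j$.

Let $(c',x')\in E$, where the digits of $x$ and $x'$ first differ at $j$. Then $g_j(\tau_p,x)-g_j(\tau_p,x')=s\lambda_j$ with $1\le|s|\le Q_j$, and this number is at distance at least $\lambda_j$ from $P_j\Z$. In $\Delta$, the terms $g_l$ with $l<j$ cancel. The digits of $c$ and $c'$ up to $j$ contribute an element of $P_j\Z$. All the remaining terms contribute at most $\sum_{l>j}M_l^2P_l\le\lambda_j/4$. Hence $\Delta\ge\lambda_j/2$.

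By \eqref{e-par2} and \eqref{e-dig}, condition \eqref{e-sep} holds with $\omega(d):=(2d)^\alpha$. Lemma~\ref{l-build} gives a $C^{0,\alpha}$ domain with $\dim_H\partial(S^t)\ge n+1-2\alpha$ for every $t>0$.
\end{example}

\begin{example}[An affine field and a $C^0$ domain]\label{ex-nik}
Let $v=(1,x,0)$, so that $g(\tau,x)=\tau x$. Nikodym \cite{Nikodym} constructed a subset of full measure of $[0,1]^2$, each point of which lies on a line that meets the set nowhere else. Let $K$ be a compact subset of it with positive measure. By Fubini's theorem, the points of $K$ whose line is $\{x=\text{const}\}$ form a negligible set. Hence there are $\mu>0$ and a set $K_0\subset K$ of outer measure greater than $\mu$ such that the line of each $p\in K_0$ has the form $\{c+\tau_px=\text{const}\}$, with $\tau_p$ bounded on $K_0$.

By compactness of $K$, for all $p=(c,x)\in K_0$ and $j\ge1$ there is $\epsilon>0$ such that
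\begin{equation}\label{e-nik}
|c-c'+\tau_p(x-x')|\ge\epsilon\qquad\text{for all }(c',x')\in K\text{ with }|x-x'|>1/j .
\end{equation}
Outer measure is continuous along increasing sequences of sets. So we can choose inductively $\epsilon_j>0$ and $K_j\subset K_{j-1}$, of outer measure greater than $\mu$, such that \eqref{e-nik} holds on $K_j$ with $\epsilon=\epsilon_j$. The compact set $E:=\bigcap_j\overline{K_j}$ has measure at least $\mu$.

For $p\in E$, take $p_j\in K_j$ converging to $p$, and redefine $\tau_p$ as a limit point of $(\tau_{p_j})$. Then \eqref{e-nik} holds at $p$ with $\epsilon=\epsilon_j$, for every $j$. This gives \eqref{e-sep} with $\omega(d):=d+\inf_j(1/j+d/\epsilon_j)$. By Lemma~\ref{l-build}, there is a bounded $C^0$ domain with $\Ll^n(\partial(S^t))\ge\mu t$ for every $t>0$.
\end{example}

\section{Proof of the main results}\label{s-main}

We begin with three criteria for $v$-negligibility. The first applies where the flow almost commutes with vertical translations. It is the only one needed for Theorem~\ref{t-lip}.

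\begin{prop}\label{p-count}
Let $N$ be a patch of a $C^0$ domain $S$, and let $m,c_1,C_1>0$. Assume that, for all $z\in N$ and all sufficiently small $|\sigma|$ and $h>0$ (uniformly in $z$), there is a point $q$ with
\begin{equation}\label{e-hyp}
B(q,c_1h^m)\subset S,\qquad\big|\Phi_{-\sigma}\big(\Phi_\sigma(z)+h\mathbf e\big)-q\big|\le C_1(|\sigma|+h)^m .
\end{equation}
Then $N\cap G_\delta^*$ is $v$-negligible for every $\delta>0$.
\end{prop}

\begin{proof}
Fix $\kappa\in(0,1)$ and choose $\epsilon>0$ with $\epsilon\,C_1(2/\kappa)^m<c_1$. Let $N_j$ be the set of $z\in N$ that satisfy \eqref{e-thin} with this $\epsilon$ and with $\rho=1/j$. The sets $N_j$ are compact and increasing, and they cover $N\cap G^*_\delta$.

We claim that, if $\eta$ is small enough depending on $j$ and $\kappa$, then each vertical line meets $\Oo_\eta(N_j)$ in a set of diameter at most $\kappa\eta$. Suppose instead that
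\[
\Phi_{\sigma'}(z')=\Phi_\sigma(z)+h\mathbf e,\qquad z,z'\in N_j,\quad|\sigma|,|\sigma'|\le\eta,\quad h>\kappa\eta .
\]
By \eqref{e-short}, $h$ is small when $\eta$ is small. Taking $q$ as in \eqref{e-hyp}, we obtain
\[
|\Phi_{\sigma'-\sigma}(z')-q|\le C_1(2h/\kappa)^m<1/j,\qquad|\sigma'-\sigma|\le\delta .
\]
Now \eqref{e-thin}, applied at $z'$, gives
\[
c_1h^m\le\dist(q,S^\C)\le\epsilon\,C_1(2h/\kappa)^m.
\]
This contradicts the choice of $\epsilon$ and proves the claim.

By Fubini's theorem, $\Ll^n(\Oo_\eta(N_j))\le C\kappa\eta$, where $C$ depends only on $N$ and $v$. By \eqref{e-cover}, for every $T>0$ we get $\Ll^n(\Oo_T(N_j))\le C_T\kappa$, with $C_T$ independent of $j$ and $\kappa$. Letting $j\to\infty$, we see that $\Oo_T(N\cap G^*_\delta)$ has outer measure at most $C_T\kappa$. Since $\kappa$ and $T$ are arbitrary, the statement follows.
\end{proof}

The second criterion is a variant of the classical argument of Steinhaus: a set of positive measure meets its small translates.

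\begin{lemma}\label{l-hyp}
Let $v$ be of class $C^1$, let $S$ be a $C^0$ domain, and let $\Sigma$ be a $C^1$ hypersurface. Then $G_\delta\cap\Sigma$ is $v$-negligible for every $\delta>0$.
\end{lemma}

\begin{proof}
The $C^1$ map $(z,\sigma)\mapsto\Phi_\sigma(z)$ from $\Sigma\times\R$ to $\R^n$ is singular whenever $v(z)\in T_z\Sigma$. By Sard's theorem in equal dimensions, such points $z$ form a $v$-negligible set.

Let now $v$ be transversal to $\Sigma$ at $z_0\in G_\delta\cap\Sigma$. Near $z_0$, let $\pi$ be the $C^1$ projection onto $\Sigma$ along arcs of orbits of duration less than $\delta$. Let $N$ be a small compact neighborhood of $z_0$ in $G_\delta\cap\Sigma$. The maps $T_h(z):=\pi(z+h\mathbf e)$ converge in $C^1$ to the identity of $\Sigma$ near $z_0$, as $h\to0^+$. For $z\in N$ we have $z+h\mathbf e\in S$, and hence $T_h(z)\notin G_\delta$. Therefore, for small $h>0$,
\[
\Ha^{n-1}(N)\le2\Ha^{n-1}(T_h(N))\le2\Ha^{n-1}\big(\{z\in\Sigma:\ 0<\dist(z,N)\le Ch\}\big).
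\]
The right-hand side tends to zero with $h$, so $\Ha^{n-1}(N)=0$.
\end{proof}

The third criterion is specific to $\R^3$. It applies where $v$, $\mathbf e$ and their Lie bracket are linearly independent, and it holds for every H\"older exponent.

\begin{prop}\label{p-twist}
Let $S\subset\R^3$ be a $C^{0,\alpha}$ domain, with $0<\alpha\le1$. Let $(\tau,y,x)$ be the coordinates of a chart around $0\in\partial S$, with axis $\mathbf e=(0,0,1)$. Assume that $v$ is $C^1$, that $v=(1,w,b)$ near $0$, and that $a_0:=\partial_xw(0)\ne0$. Then, for every $\delta>0$, the set $N:=G_\delta\cap\overline{B(0,\rho_0)}$ is $v$-negligible for some $\rho_0>0$.
\end{prop}

\begin{proof}
Let $m:=1/\alpha$. The number $\rho_0<\delta/2$ is taken small enough for the estimates below. Since $v$ is $C^1$,
\begin{equation}\label{e-lin}
D\Phi_\sigma(z)=\mathrm{Id}+\sigma\big(Dv(0)+o(1)\big)\qquad\text{as }(\sigma,z)\to0 .
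\end{equation}
For $z=(\tau,y,x)$ near $0$, the point $\pi(z):=\Phi_{-\tau}(z)$ lies in the plane $\{\tau=0\}$, which we identify with $\R^2$. The compact set $E:=\pi(N)$ satisfies $\Oo(E)=\Oo(N)$, so it suffices to prove that $\Ll^2(E)=0$.

For $p=(c,x)\in E$, let $z_p$ be the point of $N\cap\pi^{-1}(p)$ with the least first coordinate $\tau_p$. This choice is Borel. By \eqref{e-lin}, the curve $s\mapsto\pi(z_p+s\mathbf e)$ has velocity close to $\mathbf e$. We can thus reparametrize it as a graph:
\[
\gamma_p(h):=\pi\big(z_p+s_p(h)\mathbf e\big)=(Y_p(h),\,x+h),\qquad0\le h\le\rho_0,
\]
with $s_p(0)=0$, $\frac12\le s_p'\le2$, $Y_p(0)=c$ and $|Y_p'|\le1$.

\emph{Step 1: the curves stay away from $E$.} The map $\Phi_{\tau_p}$ is $2$-Lipschitz and sends $\gamma_p(h)$ to $z_p+s_p(h)\mathbf e$. It sends $E$ into $S^\C$, because $N\subset G_\delta$ and $2\rho_0<\delta$. By \eqref{e-cusp}, there is $c_1\in(0,1)$ such that
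\begin{equation}\label{e-away}
\dist(\gamma_p(h),E)\ge c_1h^m .
\end{equation}

\emph{Step 2: two curves are close on a short interval only.} Let $p=(c,x)$ and $p'=(c',x)$ be points of $E$ with the same $x$, and let $0<16\lambda\le|c-c'|$. We claim that
\begin{equation}\label{e-cross}
\int_{\{h\in(0,\rho_0]\,:\ |Y_p(h)-Y_{p'}(h)|\le2\lambda\}}\frac{dh}h\le\frac{C\lambda}{|c-c'|}.
\end{equation}
Denote by $y(\cdot)$ the second coordinate in $\R^3$. On the plane $\{\tau=0\}$ consider $H(q):=y(\Phi_{\tau_{p'}}(q))-y(z_{p'})$. This function vanishes along $\gamma_{p'}$, and $\frac12\le\partial_yH\le2$ near $0$. Hence, for $\phi(h):=H(\gamma_p(h))$, the quantities $|\phi(h)|$ and $|Y_p(h)-Y_{p'}(h)|$ differ by a factor of at most $2$. On the other hand,
\[
\phi(h)=y\Big(\Phi_{\tau_{p'}-\tau_p}\big(z_p+s_p(h)\mathbf e\big)\Big)-y(z_{p'}).
\]
So \eqref{e-lin} gives $\phi'=s_p'\cdot(\tau_{p'}-\tau_p)(a_0+o(1))$, uniformly as $\rho_0\to0$. Therefore $\phi$ is monotone and
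\[
\Theta/4\le|\phi'|\le4\Theta,\qquad\text{where }\Theta:=|a_0|\,|\tau_{p'}-\tau_p|.
\]
The domain of integration in \eqref{e-cross} is contained in $\{|\phi|\le4\lambda\}$, while $|\phi(0)|\ge|c-c'|/2\ge8\lambda$. So this domain is empty if $\Theta=0$. Otherwise it has measure at most $32\lambda/\Theta$, and $h\ge|c-c'|/(16\Theta)$ on it. This proves \eqref{e-cross}.

\emph{Step 3: an $L^2$ estimate over many scales.} For small $\rho>0$, set
\[
\ell:=\log(1/\rho),\qquad\lambda:=c_1\rho^{2m}/2,\qquad W_\rho:=\{q\in\R^2:\ 0<\dist(q,E)\le3\rho\}.
\]
Write $E_x:=\{c:(c,x)\in E\}$. On $\R^2\times[\rho^2,\rho]$ consider the measure $d\nu:=dy\,dx\,dh/h$ and the function
\[
F(y,x,h):=\frac1{2\lambda}\,\Ll^1\big(\{c\in E_x:\ |y-Y_{(c,x)}(h)|\le\lambda\}\big).
\]
Then $\int F\,d\nu=\ell\,\Ll^2(E)$. If $F(y,x,h)\ne0$, then $(y,x+h)\in W_\rho$, by \eqref{e-away} and the bound $|Y_p'|\le1$. Thus $\nu(\{F\ne0\})\le\ell\,\Ll^2(W_\rho)$. Integrating first in $y$, we find
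\[
\int F^2d\nu\le\frac1{2\lambda}\int dx\iint_{E_x\times E_x}dc\,dc'\int_{\{h\in[\rho^2,\rho]\,:\ |Y_{(c,x)}(h)-Y_{(c',x)}(h)|\le2\lambda\}}\frac{dh}h .
\]
The pairs with $|c-c'|<16\lambda$ contribute at most $C\ell$. By \eqref{e-cross}, the other pairs contribute at most $C\log(1/\lambda)$. This is again at most $C\ell$, because $\lambda$ is a constant times a power of $\rho$; here the H\"older condition is essential. The Cauchy--Schwarz inequality now gives
\[
\ell^2\,\Ll^2(E)^2\le\ell\,\Ll^2(W_\rho)\cdot C\ell ,
\]
with $C$ independent of $\rho$. The bounded sets $W_\rho$ decrease to the empty set as $\rho\to0$. Hence $\Ll^2(E)=0$.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{t-lip}]
Let $\alpha\ge1/2$ and let $N$ be a patch. By \eqref{e-comm}, for $|\sigma|\le1$,
\begin{equation}\label{e-comm2}
\big|\Phi_{-\sigma}\big(\Phi_\sigma(z)+h\mathbf e\big)-(z+h\mathbf e)\big|\le C|\sigma|h .
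\end{equation}
Together with \eqref{e-cusp}, this gives \eqref{e-hyp} with $m=2$ and $q=z+h\mathbf e$. Countably many patches cover $\partial S$, so (i) follows from Proposition~\ref{p-count} and Lemma~\ref{l-red}. Statement (ii) is Example~\ref{ex-fat} with $r=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-dim}]
The graph of an $\alpha$-H\"older function on $\R^{n-1}$ has dimension at most $n-\alpha\le n+1-2\alpha$. By \eqref{e-red}, it thus suffices to bound the dimension of $\Oo_T(N)$, for a patch $N\subset G_\delta$ and $T\ge1$.

Let $\kappa\in(0,\delta/2)$ be a small constant. For small $\lambda>0$, set $\eta:=\kappa\lambda^{1-\alpha}$ and let $W$ be the open $\lambda$-neighborhood of $\Oo_\eta(N)$. Suppose that two points of $W$ lie on a vertical line, at distance $h\ge\lambda^\alpha$. By \eqref{e-short}, $h\le h_0$ if $\kappa$ and $\lambda$ are small. There are $z,z'\in N$ and $|\sigma|,|\sigma'|\le\eta$ with
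\[
|\Phi_{\sigma'}(z')-\Phi_\sigma(z)-h\mathbf e|\le2\lambda.
\]
Apply $\Phi_{-\sigma}$. Since $\Phi_{\sigma'-\sigma}(z')\notin S$, from \eqref{e-cusp} and \eqref{e-comm2} we get
\[
c_0h^{1/\alpha}\le|\Phi_{\sigma'-\sigma}(z')-(z+h\mathbf e)|\le C(\lambda+\eta h)\le C\lambda+C\kappa h^{1/\alpha},
\]
with $C$ depending only on $L$. If $C\kappa\le c_0/2$, it follows that $h\le C\lambda^\alpha$. By Fubini's theorem, $\Ll^n(W)\le C\lambda^\alpha$.

By \eqref{e-cover}, the open $e^{-LT}\lambda$-neighborhood of $\Oo_T(N)$ is covered by the sets $\Phi_{i\eta}(W)$ with $|i|\le T/\eta$. Its measure is therefore at most $C\lambda^\alpha/\eta\le C\lambda^{2\alpha-1}$, with $C$ independent of $\lambda$. So the upper Minkowski dimension of $\Oo_T(N)$, and hence its Hausdorff dimension, is at most $n+1-2\alpha$.

For $\alpha<1$, equality is attained in Example~\ref{ex-dim}. For $\alpha=1$, take a ball and $v=0$.
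\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-r}]
Statement (ii) is Example~\ref{ex-fat}. In (i), by Theorem~\ref{t-lip} we may assume $r=k+\beta>1$, so that $k\ge1$ and $v$ is $C^1$. Set $m:=r+1$. Since $1/\alpha\le m$, the inclusion \eqref{e-cusp} holds with radius $c_0h^m$. By Lemma~\ref{l-red}, it suffices to show that $G^*_\delta\cap U$ is $v$-negligible, for a given $\delta$ and a given chart $U$. The zeros of $v$ on $\partial S$ do not move, so we discard them.

We will use the following observation twice. Let $u$ be a scalar or vector function of class $C^{l,\beta}$, with $l\ge0$. Call a zero $z$ of $u$ \emph{flat} if all derivatives of $u$ of order at most $l$ vanish at $z$. In that case $|u(q)|\le C|q-z|^{l+\beta}$, locally uniformly. If a zero is not flat, then some derivative $\tilde u$ of a component of $u$, of order between $0$ and $l-1$, vanishes there and has nonzero gradient. So the non-flat zeros lie in the finitely many $C^1$ hypersurfaces $\{\tilde u=0,\ \nabla\tilde u\ne0\}$. By Lemma~\ref{l-hyp}, they can be discarded.

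\emph{Points where $v$ is parallel to $\mathbf e$.} These are the zeros of $u:=v-(v\cdot\mathbf e)\mathbf e$, which is of class $C^{k,\beta}$. Let $z\in\partial S\cap U$ be a flat zero with $v(z)\neq0$. Then $|u(\Phi_\sigma(z))|\le C|\sigma|^r$, and so
\[
\Phi_\sigma(z)=z+h(\sigma)\mathbf e+O(|\sigma|^m),\qquad h(\sigma)=\sigma\,v(z)\cdot\mathbf e+o(\sigma).
\]
Let $\sigma\to0$ with the sign that makes $h(\sigma)$ positive. The point $q:=z+h(\sigma)\mathbf e$ satisfies $\dist(q,S^\C)\ge|\sigma|^m/C$ and $|q-\Phi_\sigma(z)|\le C|\sigma|^m$. Hence $z\notin G^*_\delta$.

\emph{Points where $v$ is not parallel to $\mathbf e$.} Near such a point, rotate the coordinates $\zeta=(\tau,y)$ so that the first component $v_1$ is positive. Multiply $v$ by a positive $C^{k,\beta}$ function, equal to $1/v_1$ near the point and to $1$ outside a compact set. The new field belongs to $\Lip^r$ and has the same orbits. The old set $G^*_\delta$ is contained in the new set $G^*_{\delta'}$ for some $\delta'>0$. So we may assume that $v=(1,w,b)$ locally.

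Let $a:=\partial_xw$, which is of class $C^{k-1,\beta}$. The points of $G_\delta$ where $a\ne0$ form a $v$-negligible set, by Proposition~\ref{p-twist}. It remains to treat a patch $N$ consisting of flat zeros of $a$. By Proposition~\ref{p-count}, it is enough to check \eqref{e-hyp} on $N$.

Let $z\in N$, and let $|\sigma|$ and $h>0$ be small. For $s$ between $0$ and $-\sigma$, write
\[
\Phi_s\big(\Phi_\sigma(z)+h\mathbf e\big)-\Phi_s\big(\Phi_\sigma(z)\big)=:\big(0,\xi_y(s),\xi_x(s)\big).
\]
By \eqref{e-comm}, $h/2\le\xi_x\le2h$. Both trajectories stay in the ball $B(z,C(|\sigma|+h))$, on which $|a|\le C(|\sigma|+h)^{r-1}$. Therefore
\[
|\dot\xi_y|\le C|\xi_y|+Ch(|\sigma|+h)^{r-1},\qquad\xi_y(0)=0 .
\]
Gr\"onwall's inequality gives $|\xi_y(-\sigma)|\le C(|\sigma|+h)^{r+1}$. So \eqref{e-hyp} holds with $q:=z+\xi_x(-\sigma)\mathbf e$ and $c_1:=2^{-m}c_0$.
\end{proof}

We end with the consequence for smooth fields, which include the generators of rotations and screw motions.

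\begin{cor}
Let $v$ be a Lipschitz vector field of class $C^\infty$ on $\R^3$, and let $S$ be a $C^{0,\alpha}$ domain for some $\alpha>0$. Then $\Ll^3(\partial(S^t))=0$ for every $t>0$. The conclusion can fail if $S$ is only a $C^0$ domain.
\end{cor}

\begin{proof}
Apply Theorem~\ref{t-r} with $r=1/\alpha$. For the last statement, see Example~\ref{ex-nik}.
\end{proof}

\begin{remark}
For $n\ge4$ and $r>1$, Theorem~\ref{t-lip} and Example~\ref{ex-fat} place the critical exponent for the class $\Lip^r$ between $\frac1{r+1}$ and $\frac12$. We do not know its value. The missing ingredient is a counterpart of Proposition~\ref{p-twist}, whose proof uses that the space of orbits is two-dimensional.
\end{remark}

\end{document}
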